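# A Minimax Analysis of Asymptotic Variance Estimation from a Single Trajectory of a Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic variance of a Markov reward process measures risk in average-reward reinforcement learning and determines the error bars in Markov chain Monte Carlo. We study its estimation from one trajectory of length $T$, when the unknown chain has at most $S$ states, relaxation time at most $\tau$, and bounded rewards. We show that, for all $S\ge2$ and $T\ge\tau$, the minimax mean-squared error is
$$\frac{\tau^3}{T}\,\min\Big\{1+\frac{S\tau}{T},\ \log\frac{eT}{\tau}\Big\}$$
up to absolute constants. The parametric rate therefore survives until the number of states is comparable to the effective sample size $T/\tau$. A logarithmic loss is unavoidable on slightly larger state spaces. The upper bound is attained in nearly linear time by splicing pieces of the trajectory at repeated states. The lower bound holds even for reversible chains with nonnegative spectrum.

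## 1 Introduction

In average-reward reinforcement learning (RL), a policy is usually judged by its long-run reward per step. Two policies with the same average can accumulate reward with very different reliability, which matters in applications such as finance and inventory control. The fluctuations of the cumulative reward are described by the asymptotic variance
$$\sigma^2=\lim_{t\to\infty} t^{-1}\operatorname{Var}(R_0+\dots+R_{t-1}),$$
which has been proposed as a risk measure for this setting (Agrawal et al., 2024). The same quantity governs confidence intervals in Markov chain Monte Carlo (Geyer, 1992; Flegal and Jones, 2010).

Two kinds of guarantees are available for estimating $\sigma^2$ from $T$ transitions. Lag-window estimators ignore the states and reach a mean-squared error (MSE) of $O(\log T/T)$ under geometric mixing. Estimators that use the states reach $O(1/T)$ on a fixed finite chain, with constants that depend on the chain. These results leave open whether the logarithm is ever necessary, how large a state space permits the rate $1/T$, and how the error must scale with the mixing time. We answer all three questions.

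**Main Contributions.** Our first contribution is an estimator with MSE $O(\tau^3/T+S\tau^4/T^2)$, which is also never worse than $O(\tau^3\log(eT/\tau)/T)$. The bound does not involve the smallest stationary probability. It gives the parametric rate even when a constant fraction of the states is never visited.

Our second contribution is a matching lower bound. The hard instances are reversible and have a known reward function with values $\pm1$. Hence shape constraints derived from reversibility cannot improve the worst-case rate. We also show that an estimator that sees only the rewards must pay the logarithm on chains with just $O(\log(eT/\tau))$ states. Table 1 summarizes the comparison.

**Table 1: MSE guarantees for the asymptotic variance.**

| Paper | Estimator | Uses states | Guarantee |
|---|---|---|---|
| Flegal and Jones (2010) | Batch means | No | $O(T^{-2/3})$ ¹ |
| Politis and Romano (1995) | Flat-top window | No | $O(\log T/T)$ ¹ |
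| Berg and Song (2023) | Shape-constrained | No | Consistency ² |
| Trevezas and Limnios (2009) | Plug-in | Yes | Asymptotic normality |
| Agrawal et al. (2024) | Temporal difference | Yes | $O(1/T)$ ¹ |
| **This work** | Spliced window | Yes | $\Theta\big(\frac{\tau^3}{T}\min\{1+\frac{S\tau}{T},\log\frac{eT}{\tau}\}\big)$ ³ |

¹ Constants depend on the process. ² Reversible chains. ³ Minimax rate, with absolute constants.

**Related Work.** We review estimators and lower bounds in turn.

**Estimators.** Plug-in estimators are asymptotically normal on a fixed finite chain (Trevezas and Limnios, 2009; Gavrilopoulos et al., 2026). The closest work is that of Agrawal et al. (2024), who solve the Poisson equation by temporal difference (TD) learning and obtain a finite-sample $O(1/T)$ bound. Regeneration (Mykland et al., 1995) and coupling (Douc et al., 2022) also avoid lag windows, but need access to the transition mechanism.

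Recombining trajectories where they meet is a familiar idea in policy evaluation (Fonteneau et al., 2010; Cheikhi and Russo, 2023). Our use of coincidences between independent samples is related to the second-order estimators of Bickel and Ritov (1988) and Robins et al. (2008).

**Lower bounds.** The rate $\log T/T$ is known to be minimax for spectral densities of Gaussian sequences with exponentially decaying covariances (Efromovich, 1998). That result does not cover an observer who sees the state of a rapidly mixing chain. Single-trajectory minimax results exist for the spectral gap (Hsu et al., 2019) and the entropy rate (Han et al., 2018). We borrow random relabelling and moment matching from the estimation of symmetric properties of distributions (Valiant, 2011; Wu and Yang, 2016).

## 2 Problem formulation

We consider a Markov reward process on a state space $\mathcal X\subseteq\{1,\dots,S\}$. Given the past and $X_t$, the pair $(R_t,X_{t+1})$ is drawn from a law that depends only on $X_t$. This covers a Markov decision process under a fixed randomized policy, as well as the case $R_t=f(X_t)$.

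Let $P$ be the transition matrix and $\pi$ its stationary distribution. We write $\pi(g)=\sum_x\pi(x)g(x)$, and $\Pi$ for the operator that maps $g$ to the constant $\pi(g)$. The $L^p(\pi)$ norm of a function on $\mathcal X$ is $\|\cdot\|_{p,\pi}$, and the $L^p$ norm of a random variable is $\|\cdot\|_p$. The letters $c,C$ denote positive absolute constants, and $C_p$ depends only on $p$.

**Assumption 1.** $P$ is irreducible and $X_0\sim\pi$.

**Assumption 2.** $|R_t|\le1$.

**Assumption 3.** For a given integer $\tau\ge1$, the norm of $P^\tau-\Pi$ on $L^2(\pi)$ is at most $1/2$.

A reversible chain with absolute spectral gap $\gamma_*$ satisfies Assumption 3 with $\tau=\lceil(\log2)/\gamma_*\rceil$. Remark 2 treats total variation mixing and arbitrary initial states.

With $c_k=\operatorname{Cov}(R_0,R_k)$, the target is
$$\sigma^2=c_0+2\sum_{k\ge1}c_k .$$
An estimator is a function of $S$, $\tau$ and $(X_0,R_0,\dots,R_{T-1},X_T)$. We seek the smallest worst-case value of $\mathbb E(\hat\sigma^2-\sigma^2)^2$ over all processes satisfying Assumptions 1–3.

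## 3 Spliced lag-window estimator

We first remove $\tau$. The blocked process
$$X'_t=X_{t\tau},\qquad R'_t=\tau^{-1}(R_{t\tau}+\dots+R_{t\tau+\tau-1})\tag{1}$$
satisfies Assumptions 1–3 with $\tau=1$, and its asymptotic variance is $\sigma^2/\tau$. We work with this process and drop the primes. Its covariances satisfy $|c_k|\le2^{1-k}$, so its asymptotic variance lies in $[0,5]$.

**Need for splicing.** With $n$ observations, about $\log n$ lags must be summed to make the bias negligible. Each empirical covariance adds variance of order $1/n$, although the covariances themselves decay. The Markov property offers a remedy. If another part of the trajectory visits the state $X_t$, then its past and its future are valid substitutes for those of time $t$. We make this substitution at two intermediate times of a lag $k$. There are order $k^2$ choices for these times, and the resulting estimates turn out to be nearly uncorrelated.

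**Basic algorithm.** Let $n=\lfloor\lfloor T/\tau\rfloor/20\rfloor$. If $n<100$, we output $0$. Otherwise, set
$$L=\lceil\log_2n\rceil,\qquad b=1+S/n,$$
and let $m_0$ be the smallest power of two that is at least $4b$.

We use six segments of the blocked trajectory, with time origins at $n,4n,\dots,16n$. Each has local times $-L,\dots,n+L$. Segments $0,1,2$ form the *pilot*, segments $-$ and $+$ are the *donors*, and the last is the *host*. Host variables carry no superscript. Let $V_p(x)$ count the visits of segment $p$ to $x$ at local times $1,\dots,n$.

> **Algorithm 1: Spliced lag-window estimator**
>
> 1. Let $\hat\mu$ be the average reward of segment $0$ at times $1,\dots,n$. In every segment, put $\tilde R=R-\hat\mu$.
> 2. Compute the weights
> $$\hat z=\max\Big\{\frac1b,\ \frac1n\sum_x\frac{V_1(x)V_2(x)}{1+V_0(x)}\Big\},\qquad w(x)=\frac1{\hat z\,(1+V_0(x))}.$$
> 3. For each sign, define the spliced rewards
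> $$G_i^{\pm}(t)=\tilde R_{t\pm i}+w(X_t)\sum_{s=1}^n\mathbf 1\{X_s^\pm=X_t\}\big(\tilde R^\pm_{s\pm i}-\tilde R_{t\pm i}\big).$$
> 4. For $0\le k\le L$ with $k<4m_0$, set $\hat c_k=\frac1n\sum_{t=1}^n\tilde R_t\tilde R_{t+k}$.
> 5. For $4m_0\le k\le L$, let $\mathcal T_k$ be the set of integer triples $(i,j,l)$ with sum $k$ and all entries at least $k/4$. Set
> $$\hat c_k=\frac1{n|\mathcal T_k|}\sum_{(i,j,l)\in\mathcal T_k}\sum_{t=1}^nG_i^-(t)\,G_l^+(t+j).$$
> 6. Clip $\hat c_0+2\sum_{k=1}^L\hat c_k$ to $[0,5]$, multiply by $\tau$, and output the result as $\hat\sigma^2$.

The donor sums can be tabulated by state, so the algorithm takes $O(T+n\log^3n)$ arithmetic operations.

**Mean-Squared Error Bounds.** Write $e=\mathbb ER_0-\hat\mu$. The short lags obey the classical lag-window bound.

**Lemma 3.1.** *We have $\|e\|_4\le C/\sqrt n$. Moreover, with $k_0=\min\{4m_0-1,L\}$,*
$$\Big\|\hat c_0-c_0+2\sum_{k=1}^{k_0}(\hat c_k-c_k)\Big\|_2^2\le \frac{Ck_0}{n}.$$

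For the long lags, let $m$ be a power of two with $m_0\le m\le L/4$. Let $D_m$ be the sum of $\hat c_k$ over $4m\le k<8m$, $k\le L$. Without splicing, this sum would in general have variance of order $m/n$. With splicing, the bound decreases in $m$.

**Lemma 3.2.** *Suppose the six segments are independent and stationary. Then $\mathbb E[\hat c_k\mid\text{pilot}]=c_k+e^2$ for $4m_0\le k\le L$, and*
$$\mathbb E\operatorname{Var}(D_m\mid\text{pilot})\le\frac{Cb^2}{mn}.$$

Summing over $m$ gives our first main result. The proofs are in Appendix B.

**Theorem 3.3.** *Suppose Assumptions 1–3 hold and $T\ge\tau$. The output of Algorithm 1 satisfies*
$$\mathbb E(\hat\sigma^2-\sigma^2)^2\le C\,\frac{\tau^3}{T}\min\Big\{1+\frac{S\tau}{T},\ \log\frac{eT}{\tau}\Big\}.$$

**Discussion.** The correction in Step 3 has mean zero for any weight function. Thus the pilot need not estimate $\pi$ accurately, which would be impossible for $S\asymp n$. Its purpose is to make the coefficient $1-w(X_t)V_\pm(X_t)$ of the host's own reward average to nearly zero. This coefficient may be negative, and we leave it so in order to preserve unbiasedness.

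## 4 Minimax lower bound

We construct two rapidly mixing reversible chains whose difference resembles a weak mode with memory $K$. The fast modes that create this effect are hidden among many states.

**Basic construction.** Fix a large integer $n$, an integer $K$ with $2\le K\le(\log n)/100$, and a small absolute constant $a\in(0,1]$. Set
$$\varepsilon=n^{-9/20},\qquad \Delta=a\sqrt{K/n},\qquad g=\frac1{2\sqrt K},$$
$$\lambda_i=\frac i{4K},\qquad d_i=\prod_{i'\ne i}\frac{1-\lambda_{i'}}{\lambda_i-\lambda_{i'}}\qquad(1\le i\le K).$$

There is an *ordinary class* $0$, with $\lambda_0=0$ and hidden sign $h_0=0$. There are also $2K$ *memory classes* $j=(i,h)$, with $\lambda_j=\lambda_i$ and hidden sign $h_j=h\in\{\pm1\}$. Under hypothesis $\pm$, the class masses are
$$\mu^\pm(i,h)=\tfrac12(\varepsilon\pm\Delta d_i),\qquad \mu^\pm(0)=1-\sum_{j\ne0}\mu^\pm(j).\tag{2}$$
Class $j$ owns $s_j$ labels, where
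$$s_0=1600Kn,\qquad s_j^\pm=\big\lceil n\,\mu^\pm(j)^2/\varepsilon^2\big\rceil\quad(j\ne0).\tag{3}$$
We omit the superscript when the hypothesis is fixed.

A state is a pair consisting of a label and a reward $r\in\{\pm1\}$. From a state of class $j$, the chain keeps its class with probability $\lambda_j$. Otherwise it *renews*, drawing a class from
$$q(j')=\mu(j')(1-\lambda_{j'})/Z,\qquad Z=\sum_{j'}\mu(j')(1-\lambda_{j'}).$$
In both cases it then draws a uniform label of the resulting class $j'$ and, independently, a reward with mean $gh_{j'}$.

Before the chain is run, the labels are renamed by a uniformly random injection into $\{1,\dots,2000Kn\}$. The states can therefore be encoded in $\{1,\dots,4000Kn\}$, with a fixed, known reward function.

**Main results.** The two hypotheses have well-separated variances but similar trajectories.

**Lemma 4.1.** *There are absolute constants $a$ and $n_0$ such that the following hold for $n\ge n_0$.*

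1. *Both chains are irreducible and reversible, with nonnegative spectrum. In each chain, all rows of the transition matrix dominate $3/4$ times a common distribution.*
2. *Their asymptotic variances satisfy $\sigma_+^2-\sigma_-^2\ge\Delta/2$.*
3. *Averaged over the renaming, the two laws of $n$ consecutive stationary states are within total variation distance $1/2$.*

Slowing these chains down gives the lower bound. The proofs are in Appendix D.

**Theorem 4.2.** *Let $S\ge2$ and $T\ge\tau$. For every estimator there is a process satisfying Assumptions 1–3, reversible and with nonnegative spectrum, on which*
$$\mathbb E(\hat\sigma^2-\sigma^2)^2\ge c\,\frac{\tau^3}{T}\min\Big\{1+\frac{S\tau}{T},\ \log\frac{eT}{\tau}\Big\}.$$
*If the estimator uses only the rewards, the minimum can be replaced by $\min\{S,\log(eT/\tau)\}$.*

**Remark 1.** For $\epsilon$ below an absolute constant, Theorems 3.3 and 4.2 show that the trajectory length needed for root-mean-squared error $\epsilon\tau$ is of order
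$$\tau\min\big\{\epsilon^{-2}+\sqrt S\,\epsilon^{-1},\ \epsilon^{-2}\log(1/\epsilon)\big\}.$$

**Remark 2.** The same rate holds if $\tau$ bounds the total variation mixing time and the initial state is arbitrary. Let $d(t)=\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}$ and suppose $d(\tau)\le1/4$, so that $d(k\tau)\le2^{-k}$. Interpolation between $L^1(\pi)$ and $L^\infty(\pi)$ bounds the $L^2(\pi)$ norm of $P^t-\Pi$ by $2\sqrt{d(t)}$. Hence Assumption 3 holds with $4\tau$. If we discard the first half of the trajectory, nonstationarity adds only $O(\tau^22^{-T/(2\tau)})$ to the MSE. Conversely, the instances in the proof of Theorem 4.2 satisfy $d(\tau)\le1/4$.

## 5 Concluding remarks

We determined the minimax MSE for the asymptotic variance in terms of the trajectory length, the relaxation time and the number of states. With $N=T/\tau$, it is of order $\tau^2/N$ for $S\lesssim N$, of order $\tau^2S/N^2$ for $N\lesssim S\lesssim N\log N$, and of order $\tau^2\log N/N$ beyond that. Our estimator takes upper bounds on $S$ and $\tau$ as inputs, and we have not optimized constants. Adaptation to an unknown relaxation time is left for future work.

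# Supplementary Materials

## A Outline of estimator analysis

The main work is Lemma 3.2. Given the pilot and the donors, $D_m$ is a sum of products of at most four variables of the host. These variables are nearly centred and lie at least $m$ steps apart. Lemma B.1 shows that the covariance of two such products nearly factorizes.

After averaging over the donors, the factorized covariance is a tensor product of a past kernel and a future kernel. Each has operator norm of order $b$. The squared coefficients of $D_m$ sum to $O(1/(mn))$, which gives the bound $b^2/(mn)$. The remaining contributions to the variance are $1/n$ times a factor exponentially small in $m$.

## B Proofs for the claims in Section 3

Throughout this appendix $\tau=1$, and $Y_t=(X_t,R_t)$ is stationary. If $U$ is a function of $(Y_u)_{u\le s}$ and $U'$ is a function of $(Y_u)_{u\ge t}$, with $t\ge s$, then
$$|\operatorname{Cov}(U,U')|\le2^{1-(t-s)}\sqrt{\operatorname{Var}U\operatorname{Var}U'}.\tag{4}$$
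For $t>s$, this follows by conditioning $U$ on $X_{s+1}$ and $U'$ on $X_t$, and using $\|P^r-\Pi\|\le2^{-r}$. For $t=s$, it follows from Cauchy–Schwarz.

Summing (4) gives
$$\operatorname{Var}\sum_tg_t(Y_t)\le5\sum_t\operatorname{Var}g_t(Y_t),\qquad \operatorname{Var}\sum_{s=1}^nH_s\le Cnm\,\mathbb EH_0^2,\tag{5}$$
for any functions $g_t$ and any fixed function $H_s$ of $(Y_{s-4m},\dots,Y_{s+4m})$.

### B.1 Proof of Lemma 3.1

Let $\bar R_t=R_t-\mathbb ER_t$. Consider four times whose largest consecutive gap is $r$. Replacing the variables after that gap by an independent copy makes the fourth cumulant vanish. By (4), it changes every joint moment by $O(2^{-r})$. The cumulant is therefore $O(2^{-r})$, and is absolutely summable over three of the four times.

It follows that an average of $n$ consecutive $\bar R_t$ has $L^4$ norm at most $C/\sqrt n$. This proves the first claim.

Next,
$$\operatorname{Cov}(\bar R_t\bar R_{t+k},\bar R_{t'}\bar R_{t'+k'})=c_{t'-t}\,c_{t'+k'-t-k}+c_{t'+k'-t}\,c_{t'-t-k}+\text{(fourth cumulant)}.$$
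The absolute sum over $(t',k')$ is at most $C$. Hence the second claim holds if $\bar R$ is used in place of $\tilde R$. Since $\tilde R=\bar R+e$, the difference consists of $O(k_0)$ products of two averages of $\bar R$. Its $L^2$ norm is at most $Ck_0/n\le C\sqrt{k_0/n}$. ∎

### B.2 Supporting lemmas

**Lemma B.1.** *Let $d\le4$ and $m\ge4$. For each $\iota$ in a finite index set, let $t_1(\iota)<\dots<t_d(\iota)$ be times with consecutive gaps in $[m,4m]$. Let $Z_p(\iota)$ be a function of $Y_{t_p(\iota)}$ with $\|Z_p(\iota)\|_{16}\le M$ and $|\mathbb EZ_p(\iota)|\le\eta$, where $M\ge1$. Suppose at most $J$ indices share any value of $t_1$. Then, for all real $\beta_\iota$,*
$$\operatorname{Var}\sum_\iota\beta_\iota\prod_pZ_p(\iota)\le\sum_{\iota,\iota'}\beta_\iota\beta_{\iota'}\prod_p\operatorname{Cov}\big(Z_p(\iota),Z_p(\iota')\big)+CJmM^8(2^{-m/4}+\eta)\sum_\iota\beta_\iota^2 .$$

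*Proof.* Put $\omega=M^8(2^{-m/4}+\eta)$. Fix two indices, and write $t_p,Z_p$ and $t'_p,Z'_p$ for their times and variables. By Hölder's inequality, a product of $k\le8$ of these variables has $L^2$ norm at most $M^k$. So, by (4), factoring an expectation across a time gap of at least $m/4$ costs $O(\omega)$. Factoring off $Z_1$ shows that $\mathbb E\prod Z_p\cdot\mathbb E\prod Z'_p=O(\omega)$.

We claim that
$$\operatorname{Cov}\Big(\prod_pZ_p,\prod_pZ'_p\Big)-\prod_p\operatorname{Cov}(Z_p,Z'_p)=O(\omega).\tag{6}$$

Suppose first that $|t_p-t'_p|\le m/4$ for every $p$. The pairs $\{t_p,t_p'\}$ are then separated by gaps of at least $m/4$. Thus $\mathbb E\prod_pZ_pZ_p'=\prod_p\mathbb EZ_pZ_p'+O(\omega)$. Also $\mathbb EZ_pZ_p'=\operatorname{Cov}(Z_p,Z_p')+O(\eta M)$, which gives (6).

Otherwise, the product of covariances is $O(\omega)$ by (4). Moreover, some $t_p$ is farther than $m/4$ from all the primed times. Indeed, if every $t_p$ had a primed time within $m/4$, the resulting map on $\{1,\dots,d\}$ would be strictly increasing, hence the identity. Factoring on both sides of this isolated time gives $\mathbb E\prod_pZ_pZ'_p=O(\omega)$, and (6) follows.

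Finally, if $r=|t_1-t'_1|>24m$, the two tuples are separated by at least $r/2$. Both terms in (6) are then $O(M^82^{-r/2})$. The symmetric matrix of the differences in (6) therefore has absolute row sums at most $CJm\omega$, which bounds its operator norm. ∎

From here until Section B.4, the segments are independent. Define
$$\varphi(x)=n\pi(x)w(x),\qquad\hat\varphi_\pm(x)=w(x)V_\pm(x),\qquad\Gamma=\pi(\varphi^2)+b\,\pi(\varphi).$$
Note that $w\le b$.

**Lemma B.2.** *Suppose $b\le L$. For every state $x$ and every $p\ge1$,*
$$\|\varphi(x)\|_p+\|\hat\varphi_\pm(x)\|_p\le C_pb,\qquad\|\pi(\varphi)-1\|_2\le Cb/\sqrt n,\qquad\|\Gamma\|_2\le Cb .$$

*Proof.* **Step 1: Visit counts.** Let $V$ count the visits to $x$ in $n$ stationary steps. Assumption 3 gives $P^r(x,x)\le\pi(x)+2^{-r}$. Ordering the visit times, we obtain, for integer $p$,
$$\mathbb EV^p\le p!\,n\pi(x)\,(n\pi(x)+2)^{p-1}.$$

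For the lower tail, let $Q$ be multiplication by $1-\frac12\mathbf 1_x$. Write a function as $u=\pi(u)+u_0$. Since $\|Pu_0\|_{2,\pi}\le\frac12\|u_0\|_{2,\pi}$ and $(Pu)(x)^2\ge\frac12\pi(u)^2-(Pu_0)(x)^2$,
$$\|QPu\|_{2,\pi}^2=\|Pu\|_{2,\pi}^2-\tfrac34\pi(x)(Pu)(x)^2\le\big(1-\tfrac38\pi(x)\big)\pi(u)^2+\tfrac7{16}\|u_0\|_{2,\pi}^2 .$$
Thus $\mathbb E2^{-V}=\pi((QP)^n1)\le e^{-3n\pi(x)/16}$, and so $\mathbb P(V\le n\pi(x)/8)\le e^{-n\pi(x)/16}$.

It follows that both $V/(1+n\pi(x))$ and $(1+n\pi(x))/(1+V)$ have $L^p$ norm at most $C_p$. Since $\hat z\ge1/b$, this proves the first claim.

**Step 2: Normalization.** Define
$$y(x)=\frac{n\pi(x)}{1+V_0(x)},\qquad y_0(x)=\frac{n\pi(x)}{1+n\pi(x)},\qquad z=\pi(y),\qquad z_0=\pi(y_0).$$
Then $\varphi=y/\hat z$, and Step 1 gives $\|y(x)\|_p\le C_py_0(x)$. Both denominators sum over $x$ to at most $nb$, so Cauchy–Schwarz gives $z,z_0\ge1/b$.

Let $\tilde z$ be the second argument of the maximum that defines $\hat z$. Given $V_0$, its mean is $z$. Applying (5) to segments $1$ and $2$ in turn,
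$$\operatorname{Var}(\tilde z\mid V_0)\le\tfrac5n\big(2\pi(y^2)+5\pi(y)\big).$$
Hence $\|\hat z-z\|_2\le\|\tilde z-z\|_2\le C/\sqrt n$. The second claim follows from $|\pi(\varphi)-1|\le b|\hat z-z|$.

**Step 3: Second moment.** By convexity of $v\mapsto1/(1+v)$,
$$z\ge z_0-\frac1n\sum_xy_0(x)^2\big(V_0(x)-n\pi(x)\big).$$
The last term has mean zero and variance at most $5/n$. With Step 2, this gives $\mathbb P(\hat z<z_0/2)\le Cb^2/n$.

Minkowski's inequality gives $\|\pi(y^2)\|_4\le C\pi(y_0^2)\le Cz_0$. Splitting on the event $\{\hat z<z_0/2\}$,
$$\|\pi(\varphi^2)\|_2\le C/z_0+Cb^2(b^2/n)^{1/4}\le Cb,$$
where we used $b\le L$. Also $\|\pi(\varphi)\|_2\le C$ by Step 2. ∎

### B.3 Proof of Lemma 3.2

Since $m_0\le m\le L/4$, we have
$$b\le m,\qquad n^{-1/2}\le2^{-m}.\tag{7}$$
Every triple used in $D_m$ has entries in $[m,4m]$, and $|\mathcal T_k|\ge ck^2$. Therefore
$$D_m=\frac1n\sum_{t=1}^n\sum_{i,j,l}\beta_{ijl}\,G_i^-(t)G_l^+(t+j),\qquad\beta_{ijl}\ge0,\quad\sum\beta_{ijl}\le4m,\quad\sum\beta_{ijl}^2\le\frac Cm.\tag{8}$$

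Define the following functions of the state:
$$u_i^\pm(x)=w(x)\sum_{s=1}^n\mathbf 1\{X_s^\pm=x\}\tilde R^\pm_{s\pm i},\qquad\psi_\pm=1-\hat\varphi_\pm,\qquad a_i^\pm(x)=\mathbb E[\tilde R_{\pm i}\mid X_0=x,\text{pilot}].$$
Then
$$G_i^\pm(t)=u_i^\pm(X_t)+\psi_\pm(X_t)\tilde R_{t\pm i}.\tag{9}$$
We have $|u_i^\pm|\le2\hat\varphi_\pm$ and $|a_i^\pm|\le2$. By (4), $\|a_i^\pm\|_{2,\pi}\le|e|+2^{1-m}$.

**Step 1: Unbiasedness.** Fix the pilot. Averaging (9) over the donor gives
$$\varphi(X_t)\,a_i^\pm(X_t)+(1-\varphi(X_t))\,\tilde R_{t\pm i}.$$
By the Markov property, $G_i^-(t)$ and $\tilde R_{t-i}$ therefore have the same conditional mean $a_i^-(X_t)$, given donor $+$ and the host from time $t$ onward. So $G_i^-(t)$ can be replaced by $\tilde R_{t-i}$ in the expectation of $G_i^-(t)G_l^+(t+j)$. Likewise, $G_l^+(t+j)$ can then be replaced by $\tilde R_{t+j+l}$. The result is $c_{i+j+l}+e^2$.

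**Step 2: Moments and means of the factors.** Put
$$M=3+2\|\hat\varphi_-\|_{16,\pi}+2\|\hat\varphi_+\|_{16,\pi},\qquad M_0=2+b+\|\varphi\|_{16,\pi}.$$
Lemma B.2 and Jensen's inequality give $\|M\|_p+\|M_0\|_p\le C_pm$ for every $p$.

Let $\eta$ be the sum of $|e|$, the two numbers $|\pi(\psi_\pm)|$, and all $|\pi(u_i^\pm)|$ with $i\in[m,4m]$. We have
$$\pi(u_i^\pm)=\frac1n\sum_s\varphi(X_s^\pm)\tilde R^\pm_{s\pm i},\qquad\pi(\psi_\pm)=1-\frac1n\sum_s\varphi(X_s^\pm).$$
Given the pilot, the first has mean at most $M_0(|e|+2^{1-m})$ in absolute value, and the second has mean $1-\pi(\varphi)$. By (5), both have variance at most $CmM_0^2/n$. Lemmas 3.1 and B.2, with (7), now give
$$\|\eta\|_2\le Cm^32^{-m}.\tag{10}$$

**Step 3: Bounding the kernels.** Fix the pilot and a sign. Let $\mathbb E_\pm$ denote the average over that donor, and let covariances be taken over the host. Define two positive semidefinite matrices, indexed by pairs $(t,i)$ with $i\in[m,4m]$:
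$$\mathsf K_1^\pm\big((t,i),(t',i')\big)=\mathbb E_\pm\operatorname{Cov}\big(u_i^\pm(X_t),u_{i'}^\pm(X_{t'})\big),$$
$$\mathsf K_2^\pm\big((t,i),(t',i')\big)=\operatorname{Cov}(R_{t\pm i},R_{t'\pm i'})\ \mathbb E_\pm\operatorname{Cov}\big(\psi_\pm(X_t),\psi_\pm(X_{t'})\big).$$
We show that, averaged over the pilot,
$$\mathbb E\|\mathsf K_1^\pm\|_{\rm op}^2+\mathbb E\|\mathsf K_2^\pm\|_{\rm op}^2\le Cb^2.\tag{11}$$

The map $(t,i)\mapsto(t\pm i,t)$ is injective, so $\mathsf K_2^\pm$ is a principal submatrix of a tensor product. Using (5) for each factor, and again for $\operatorname{Var}V_\pm(x)$,
$$\|\mathsf K_2^\pm\|_{\rm op}\le25\,\mathbb E_\pm\pi(\hat\varphi_\pm^2)\le25\,\pi(\varphi^2+5w\varphi)\le125\,\Gamma .$$

For the other matrix, (5) gives
$$\|\mathsf K_1^\pm\|_{\rm op}\le5\sup_{\sum\theta_i^2=1}\mathbb E_\pm\pi\Big(\big(\textstyle\sum_i\theta_iu_i^\pm\big)^2\Big).$$
Let $\xi(x)$ be independent uniform signs, and put $h_\xi=\xi\sqrt{w\varphi}$. Then
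$$\pi\Big(\big(\textstyle\sum_i\theta_iu_i^\pm\big)^2\Big)=\dfrac1n\mathbb E_\xi U_\xi^2,\qquad U_\xi=\displaystyle\sum_{s=1}^n\sum_i\theta_i\,h_\xi(X_s^\pm)\tilde R^\pm_{s\pm i}.$$
We have $\|h_\xi\|_{16,\pi}\le M_0$, $\pi(h_\xi^2)\le\Gamma$, and $\mathbb E_\xi\pi(h_\xi)^2=\pi(\varphi^2)/n$.

Apply Lemma B.1 to the donor, with $d=2$ and $J\le4m$. Its main term is bounded by the tensor argument used for $\mathsf K_2^\pm$. This yields
$$\frac1n\mathbb E_\xi\operatorname{Var}_\pm U_\xi\le25\,\Gamma+Cm^2M_0^9\big(2^{-m/4}+|e|+n^{-1/2}\big).$$
For the mean, put $\bar a=\sum_i\theta_ia_i^\pm$. Then
$$\frac1n\mathbb E_\xi(\mathbb E_\pm U_\xi)^2=\pi(\varphi^2\bar a^2)\le\|\varphi\|_{4,\pi}^2\|\bar a\|_\infty\|\bar a\|_{2,\pi}\le CmM_0^2\big(|e|+2^{1-m}\big).$$
These bounds do not depend on $\theta$. By Hölder's inequality and (7), the terms other than $25\,\Gamma$ have $L^2$ norm at most $Cm^{11}2^{-m/4}\le C$. Lemma B.2 now gives (11).

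**Step 4: Variance due to the host.** Condition on the pilot and both donors. Substituting (9) into (8) splits $D_m$ into four sums. Lemma B.1 applies to each of them, with indices $(t,i,j,l)$, coefficients $\beta_{ijl}/n$, and $J\le(4m)^3$. The squared coefficients sum to at most $C/(mn)$.

Average the main term of Lemma B.1 over the two independent donors. It becomes a quadratic form of $\mathsf K_p^-\otimes\mathsf K_{p'}^+$ for some $p,p'\in\{1,2\}$. The form is supported on the pairs $((t,i),(t+j,l))$, which are distinct for distinct indices. By (11) and Cauchy–Schwarz, its expectation is at most $Cb^2/(mn)$.

By (10), the error term of Lemma B.1 has expectation at most $Cm^{15}2^{-m/4}/(mn)\le C/(mn)$. Hence
$$\mathbb E\operatorname{Var}(D_m\mid\text{pilot, donors})\le Cb^2/(mn).\tag{12}$$

**Step 5: Variance due to the donors.** Let $v_i^\pm=u_i^\pm+\psi_\pm a_i^\pm$. The mean of $G_i^-(t)G_l^+(t+j)$ over the host is $\langle v_i^-,P^jv_l^+\rangle_\pi$. Its deviation from its mean given the pilot is
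$$\langle v_i^--a_i^-,\,P^jv_l^+\rangle_\pi+\langle (P^*)^ja_i^-,\,v_l^+-a_l^+\rangle_\pi,\tag{13}$$
where $P^*$ is the adjoint of $P$ on $L^2(\pi)$.

For a function $h$ that does not depend on donor $\pm$,
$$\langle v_i^\pm-a_i^\pm,h\rangle_\pi=\frac1n\sum_s(\varphi h)(X_s^\pm)\big(\tilde R^\pm_{s\pm i}-a_i^\pm(X_s^\pm)\big).$$
This has mean zero over that donor. By (5) and Hölder's inequality, its second moment is at most
$$\frac{Cm}n\,\pi(\varphi^2h^2)\le\frac{Cm}n\,M_0^2\,\|h\|_{4,\pi}\|h\|_{2,\pi}.\tag{14}$$

The two test functions in (13) are $P^jv_l^+$ and $(P^*)^ja_i^-$. Both have $L^4(\pi)$ norm at most $2M$. Their $L^2(\pi)$ norms are at most
$$|e|+|\pi(v_l^+-a_l^+)|+2^{1-m}M .$$
By (14) with $h=1$, and (7), this random variable has $L^2$ norm at most $Cm^22^{-m}$. So (13) has second moment at most $Cm^62^{-m}/n$. Minkowski's inequality and (8) give
$$\mathbb E\operatorname{Var}\big(\mathbb E[D_m\mid\text{pilot, donors}]\,\big|\,\text{pilot}\big)\le Cm^82^{-m}/n\le C/(mn).$$
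Adding (12) completes the proof. ∎

### B.4 Proof of Theorem 3.3

By (1), it suffices to prove the bound $C\min\{b,L\}/n$ when $\tau=1$. The case $n<100$ is immediate from $\sigma^2\le5$. Clipping cannot increase the error, and the lags above $L$ contribute at most $4/n$ to $\sigma^2$. If $4m_0>L$, Lemma 3.1 finishes the proof.

Suppose $4m_0\le L$, so that $b\le L$ and $S\le nL$. Assumption 3 gives
$$\|P^r(x,\cdot)-\pi\|_{\rm TV}\le2^{-r}/\sqrt{\pi(x)},$$
whose average under $\pi$ is at most $2^{-r}\sqrt S$. Consecutive segments are at least $n$ steps apart. Their joint law is thus within $5\cdot2^{-n}\sqrt S$ of that of independent segments. The squared error is at most $25$, so assuming independence changes the MSE by at most $C/n$.

By Lemmas 3.1 and 3.2, the $L^2$ error is then at most
$$C\sqrt{\frac bn}+\sum_{m=m_0,2m_0,\dots}\frac{Cb}{\sqrt{mn}}+2L\|e\|_4^2+\frac4n\le C\sqrt{\frac bn}.\qquad∎$$

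## C Outline of lower bound analysis

After renaming, the labels reveal only which times share a label. We introduce an auxiliary observation, consisting of the rewards and the true classes at a random set of marked times. The label coincidences can be simulated from this observation, almost exactly and without knowing the hypothesis. The choice (3) makes this possible, because it equalizes the coincidence rates of each memory class under the two hypotheses.

The auxiliary observation regenerates at marked ordinary times, and so splits into $O(n/K)$ independent cycles. The weights $d_i$ can be exponentially large in $K$. However, they enter the first-order likelihood of a cycle only through the sums $\sum_id_i\lambda_i^k$, which lie in $[0,1]$. Each cycle therefore contributes squared Hellinger distance $O(\Delta^2)$.

## D Proofs for the claims in Section 4

In this appendix, $\tilde O$ hides absolute constants and powers of $\log n$. All $o(1)$ terms are uniform in $K$ and $a$.

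**Lemma D.1.** *Let $\Xi=\Xi_1+\dots+\Xi_K$, where the $\Xi_i$ are independent positive integer variables with $\mathbb P(\Xi_i>k)=\lambda_i^k$. Put $F(k)=\mathbb P(\Xi>k)$. Then*
$$F(k)=\sum_id_i\lambda_i^k\quad(k\ge0),\qquad\sum_i|d_i|\le(8e)^K,\qquad\sum_{k\ge0}F(k)(1+1/K)^k\le e^2K .$$

*Proof.* We have $\sum_kF(k)z^k=(1-\mathbb Ez^\Xi)/(1-z)$, with $\mathbb Ez^\Xi=\prod_i\frac{(1-\lambda_i)z}{1-\lambda_iz}$. This is a proper rational function with simple poles at the points $1/\lambda_i$. Its partial fraction expansion is $\sum_id_i/(1-\lambda_iz)$, which gives the first claim.

Next, $|d_i|\le(4K)^{K-1}/((i-1)!\,(K-i)!)$. These bounds sum to $(8K)^{K-1}/(K-1)!\le(8e)^K$.

Finally, at $z=1+1/K$ we have $\mathbb Ez^{\Xi_i}=1+(z-1)/(1-\lambda_iz)\le1+2/K$. Substituting into the generating function gives the last claim. ∎

Since $(8e)^K\le n^{0.031}$, we have $\Delta|d_i|\le\varepsilon/2$ for large $n$. Thus, for every memory class,
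$$\varepsilon/4\le\mu(j)\le3\varepsilon/4,\qquad n/16\le s_j\le n .$$
There are at most $1602Kn$ labels, so the construction is well defined. Also $\mu^\pm(0)=1-K\varepsilon\mp\Delta$ and $Z=1-\tilde O(\varepsilon)$.

Given the class sequence, mark each time of class $j$ with probability $\rho_j$, independently of everything else, where
$$\rho_0=\rho=\frac1{8K},\qquad\rho_j^\pm=\frac{\varepsilon^2\log^2n}{\mu^\pm(j)}=\tilde O(\varepsilon)\quad(j\ne0).$$
The *marked observation* consists of the $n$ rewards, the marked times, and the classes at those times. Let $\mathbf O^\pm$ be its law. Let $\mathbf X^\pm$ be the law of the $n$ renamed states.

### D.1 Simulating the labels

**Lemma D.2.** *There is a randomized map, not depending on the hypothesis, that sends $\mathbf O^\pm$ to within total variation distance $1/100+3a/40+o(1)$ of $\mathbf X^\pm$.*

*Proof.* **Step 1: Profiles.** Partition the times according to their labels. Given this partition and the rewards, the blocks receive distinct uniformly random names. So it suffices to simulate the partition jointly with the rewards.

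The *profile* of a class is the multiset of sizes of its non-singleton blocks. The *size* of the profile is the sum of these block sizes. Let $\Phi(\nu,s)$ be the law of the profile of $\nu$ uniform draws from $s$ labels, and let $\nu_j$ be the number of times spent in class $j$. Given the classes and rewards, the profiles are independent, with laws $\Phi(\nu_j,s_j)$. Given the profiles too, the blocks are placed uniformly among the times of their class.

Consider an ideal simulator that draws these profiles and places their blocks uniformly among the *marked* times of each class. All other times become singletons. Given its cardinality, the marked set of a class is a uniform subset of that class's times. Hence this simulator is exact, except when some profile's size exceeds the number of marks in its class. In that case it gives an arbitrary output.

**Step 2: There are enough marks.** By (5) and Chebyshev's inequality, with probability $1-o(1)$,
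$$|\nu_j-n\mu(j)|\le n^{0.3}\quad\text{for all }j.\tag{15}$$
Condition on a class sequence satisfying (15). The expected size of a profile is at most $\nu_j^2/s_j$. This is at most $\rho n/200$ for class $0$, and at most $2n\varepsilon^2$ for a memory class.

With probability $1-o(1)$, class $0$ has at least $\rho n/2$ marks and every memory class has at least $\frac12n\varepsilon^2\log^2n$ marks. By Markov's inequality, the ideal simulator fails with probability at most
$$\frac1{100}+\frac{8K}{\log^2n}+o(1)=\frac1{100}+o(1).$$

It remains to replace each $\Phi(\nu_j,s_j)$, under (15), by a law that depends on neither the hypothesis nor $\nu_j$.

**Step 3: Memory classes.** We use the following bound of Arratia et al. (1989, Theorem 1). Suppose each indicator $I_\alpha$ is independent of the family of indicators outside a set $B_\alpha\ni\alpha$. Then the total variation distance from $\sum_\alpha I_\alpha$ to the Poisson law with the same mean is at most
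$$\sum_\alpha\sum_{\alpha'\in B_\alpha}\mathbb EI_\alpha\,\mathbb EI_{\alpha'}+\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\mathbb E[I_\alpha I_{\alpha'}].$$
For the number of coinciding pairs among $\nu$ draws from $s$ labels, this is at most $2\nu^3/s^2$. A triple coincidence has probability at most $\nu^3/s^2$.

Here $\nu_j^3/s_j^2=O(n\varepsilon^3)=O(n^{-0.35})$. By (3) and (15),
$$\frac{\nu_j(\nu_j-1)}{2s_j}=\frac{n\varepsilon^2}2+O(n^{-0.15}).$$
So $\Phi(\nu_j,s_j)$ is within $O(n^{-0.15})$ of the law of a $\mathrm{Poisson}(n\varepsilon^2/2)$ number of blocks of size two. Using this law for all $2K$ memory classes costs $o(1)$.

**Step 4: The ordinary class.** Suppose $\nu+1\le s/2$. A profile with $B$ blocks and size $z$ has probability
$$\binom\nu z\,\frac{s(s-1)\cdots(s-(\nu-z+B)+1)}{s^\nu}$$
under $\Phi(\nu,s)$, times a factor that depends only on the profile. Hence the density of $\Phi(\nu,s)$ with respect to $\Phi(\nu+1,s)$ is
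$$\Lambda=\Big(1-\frac z{\nu+1}\Big)\frac s{s-D+1},$$
where $D=\nu+1-z+B$ is the number of distinct labels among the $\nu+1$ draws.

Resampling one draw changes $\Lambda$ only if its old or new value coincides with another draw. This has probability at most $2\nu/s$. In that case $z$ changes by at most $2$ and $D$ by at most $1$, so $\Lambda$ changes by at most $6/(\nu+1)$. The Efron–Stein inequality gives $\operatorname{Var}\Lambda\le36/s$. Therefore
$$\|\Phi(\nu,s)-\Phi(\nu+1,s)\|_{\rm TV}\le3/\sqrt s .$$
Replacing $\nu_0$ by $\lfloor n(1-K\varepsilon)\rfloor$ thus costs at most $3(n\Delta+n^{0.3}+1)/\sqrt{s_0}=3a/40+o(1)$. After these replacements, the simulator uses only the marked observation. ∎

### D.2 Comparing the marked observations

**Lemma D.3.** $\|\mathbf O^+-\mathbf O^-\|_{\rm TV}\le Ca+o(1)$.

*Proof.* **Step 1: Cycles.** Draw the first class from $q$ instead of $\mu$, at a cost of $\tilde O(\varepsilon)$ in total variation. A renewal follows every ordinary time. So the marked observation, continued indefinitely, is a concatenation of i.i.d. cycles, each ending at its first marked ordinary time.

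The number of marked ordinary times among the first $n$ is dominated by a $\mathrm{Binomial}(n,\rho)$ variable. Hence $\lceil2\rho n\rceil$ cycles cover these times with probability $1-o(1)$.

Let $Q^\pm$ be the law of the observed word of one cycle. We prove
$$H^2:=\sum_y\Big(\sqrt{Q^+(y)}-\sqrt{Q^-(y)}\Big)^2\le C\Delta^2+\tilde O(\varepsilon^3).\tag{16}$$
Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. Since $\rho n\Delta^2=a^2/8$ and $n\varepsilon^3=n^{-0.35}$, (16) implies the lemma.

At each step the cycle ends with conditional probability at least $\frac34q(0)\rho\ge\rho/2$. So words of length $\ell>\log^3n$ have total mass at most $n^{-2}$. From now on, $\ell\le\log^3n$.

Call a stretch in a memory class between consecutive renewals a *run*. At a renewal, a run of class $j$ and length $k$ has probability $q(j)\lambda_j^{k-1}(1-\lambda_j)$.

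**Step 2: Words with a marked memory time.** Revealing all runs and their classes can only increase the contribution of these words to (16).

Starting a run at a given time has conditional probability $\tilde O(\varepsilon)$, and so does marking a given time of a run. Thus the paths with a marked run and either a second run or a second memory mark have total mass $\tilde O(\varepsilon^3)$.

The remaining paths have one run with one mark, and their total mass is $\tilde O(\varepsilon^2)$. Since $\mu^+(j)\rho_j^+=\mu^-(j)\rho_j^-$, the likelihood ratio on each of them is $1+\tilde O(\varepsilon)$. They contribute $\tilde O(\varepsilon^4)$.

**Step 3: Expanding the likelihood of the other words.** Such a word $y$ is determined by $\ell$ and the rewards $r_1,\dots,r_\ell$. Define the probability distribution $Q^0(y)=\rho(1-\rho)^{\ell-1}2^{-\ell}$, and put
$$e_t(h)=\frac{1+ghr_t}{1-\rho}\le2 .$$
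The ratio $Q^\pm(y)/Q^0(y)$ is a sum over collections of disjoint runs in $[1,\ell-1]$. Each ordinary time contributes a factor $q(0)$. A run of class $j$ on an interval $I$ contributes
$$q(j)\lambda_j^{|I|-1}(1-\lambda_j)(1-\rho_j)^{|I|}\prod_{t\in I}e_t(h_j).$$
Since $\lambda_j\le1/4$, these weights sum over all $(j,I)$ to $\tilde O(\varepsilon)$. Collections with two or more runs therefore contribute $\tilde O(\varepsilon^2)$. Uniformly in $y$,
$$\frac{Q^\pm(y)}{Q^0(y)}=1-\ell\sum_{j\ne0}\mu^\pm(j)(1-\lambda_j)+\sum_{j\ne0}\sum_I\mu^\pm(j)(1-\lambda_j)^2\lambda_j^{|I|-1}\prod_{t\in I}e_t(h_j)+\tilde O(\varepsilon^2).$$
In particular, $Q^\pm(y)\ge Q^0(y)/2$ for large $n$.

Let $p(k)=\mathbb P(\Xi=k)$. Lemma D.1 and $K\ge2$ give
$$\sum_id_i(1-\lambda_i)=p(1)=0,\qquad\sum_id_i(1-\lambda_i)^2\lambda_i^{k-1}=p(k)-p(k+1).$$
Subtracting the two expansions, we obtain
$$\frac{Q^+(y)-Q^-(y)}{Q^0(y)}=\Delta\sum_{h=\pm1}A_h+\tilde O(\varepsilon^2),\qquad A_h=\sum_I\big(p(|I|)-p(|I|+1)\big)\prod_{t\in I}e_t(h).\tag{17}$$

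**Step 4: Bounding $A_h$.** Fix $h$ and $\ell$. Under $Q^0$, the rewards are then independent uniform signs. Write
$$f_t=e_t(h)-1=\rho'+g'hr_t,\qquad\rho'=\frac\rho{1-\rho},\qquad g'=\frac g{1-\rho}.$$
Expand each product $\prod_{t\in I}(1+f_t)$, and group the terms by the first and last selected times $u\le v$. This gives
$$A_h=\kappa_0+\sum_{v=1}^{\ell-1}f_vW_v,\qquad W_v=\kappa(v,v)+\sum_{u<v}\kappa(u,v)\,f_u\prod_{u<t<v}e_t(h).$$
Here $\kappa(u,v)$ is the sum of $p(|I|)-p(|I|+1)$ over the intervals $I\subseteq[1,\ell-1]$ containing $[u,v]$, and $\kappa_0$ is the sum over all these intervals. Telescoping in the right endpoint,
$$\kappa(u,v)=\sum_{s=1}^u\big(p(v-s+1)-p(\ell-s+1)\big),\qquad\kappa_0=-\sum_{s=1}^{\ell-1}p(\ell-s+1).$$
Thus $|\kappa(u,v)|\le F(v-u)$ and $|\kappa_0|\le1$.

We have $\mathbb Ee_t(h)^2=(1+g^2)/(1-\rho)^2\le1+1/K$. For fixed $v$, the variables $r_u\prod_{u<t<v}e_t(h)$ are orthogonal. By the last claim of Lemma D.1,
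$$\|W_v\|_2\le1+\rho'e^2K+g'\sqrt{e^2K}\le C .$$
The variables $r_vW_v$ are also orthogonal, because $W_v$ depends only on earlier rewards. Hence
$$\|A_h\|_2\le1+C\rho'\ell+Cg'\sqrt\ell\le C(1+\ell/K).$$
Under $Q^0$, the length $\ell$ is geometric with mean $8K$, so $\mathbb E_{Q^0}A_h^2\le C$.

By (17) and $Q^\pm\ge Q^0/2$, these words contribute at most $C\Delta^2+\tilde O(\varepsilon^4)$ to $H^2$. This proves (16). ∎

### D.3 Proof of Lemma 4.1

For a state $x$ with class $j$ and reward $r$, let $\pi(x)=\mu(j)(1+gh_jr)/(2s_j)$. For states $x,x'$ with classes $j,j'$,
$$\pi(x)P(x,x')=\mathbf 1\{j=j'\}\frac{\lambda_j}{\mu(j)}\pi(x)\pi(x')+\frac{(1-\lambda_j)\pi(x)\,(1-\lambda_{j'})\pi(x')}{Z}.$$
This matrix is symmetric, positive semidefinite and entrywise positive. A renewal has probability at least $3/4$ from every state. This proves the first claim. It also shows that Assumption 3 holds with $\tau=1$, which justifies the use of (5) in Lemma D.2.

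The hidden sign has mean zero in stationarity and after every renewal. Hence the rewards have mean $0$ and variance $1$, and for $k\ge1$,
$$c_k^\pm=g^2\sum_i(\varepsilon\pm\Delta d_i)\lambda_i^k .$$
By Lemma D.1 and $\Xi\ge K$,
$$\sigma_+^2-\sigma_-^2=4g^2\Delta\sum_{k\ge1}F(k)\ge\frac\Delta K(K-1)\ge\frac\Delta2 .$$

Finally, Lemmas D.2 and D.3 give $\|\mathbf X^+-\mathbf X^-\|_{\rm TV}\le1/50+Ca+o(1)$. This is at most $1/2$ once we fix $a$ small enough and then take $n_0$ large enough. ∎

### D.4 Proof of Theorem 4.2

Let $N=T/\tau$, $n=\lceil16N\rceil+1$, and $\alpha=\min\{1,2/\tau\}$.

**Step 1: Slowing down.** Suppose we have two possibly random base chains with the following properties. They satisfy part 1 of Lemma 4.1. Their rewards are a function $f$ of the state, with mean $0$ and variance $1$. Their asymptotic variances are deterministic and differ by at least $\delta$. The laws of their first $n$ observations are within total variation distance $1/2$.

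Replace each transition matrix $P$ by $P_\alpha=(1-\alpha)I+\alpha P$. The total variation contraction coefficient of $P_\alpha^\tau$ is at most $(1-3\alpha/4)^\tau\le1/4$. This coefficient bounds all nontrivial eigenvalues, so reversibility gives Assumption 3.

Since $\sigma^2=2\langle f,(I-P)^{-1}f\rangle_\pi-1$, the new asymptotic variances differ by at least $\delta/\alpha\ge\tau\delta/2$.

A trajectory of $P_\alpha$ is obtained by running the base chain on an independent clock. The clock makes $\mathrm{Binomial}(T,\alpha)$ moves, which exceeds $16N$ with probability at most $1/8$. So the two observation laws are within total variation distance $5/8$.

At any observation, the squared errors of an estimator under the two hypotheses sum to at least $(\tau\delta/2)^2/2$. We integrate this against the minimum of the two laws, which has mass at least $3/8$. It follows that the MSE is at least $c\tau^2\delta^2$ on some chain.

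**Step 2: Two states.** Let the state and the reward be $\pm1$. Take $P=(1-\lambda)\Pi+\lambda I$, with $\pi$ uniform and $\lambda\in\{0,1/(4\sqrt n)\}$. The products of consecutive states are i.i.d. signs with mean $\lambda$. The Kullback–Leibler divergence between the two trajectory laws is thus at most $1/16$, and their total variation distance is below $1/2$.

The asymptotic variance is $(1+\lambda)/(1-\lambda)$, so we may take $\delta=1/(2\sqrt n)$. Step 1 gives the lower bound $c\tau^2/N$ for every $S\ge2$.

**Step 3: Many states.** Set
$$K=\Big\lfloor\min\Big\{\frac S{4000n},\ \frac{\log n}{100}\Big\}\Big\rfloor .$$
If $K<2$ or $n<n_0$, then $\min\{1+S/N,\log(eN)\}\le C$, and Step 2 suffices. Otherwise, Lemma 4.1 and Step 1 give the lower bound
$$c\,\frac{\tau^2K}{n}\ge c'\,\frac{\tau^2}N\min\Big\{1+\frac SN,\ \log(eN)\Big\}$$
for an absolute constant $c'>0$.

**Step 4: Reward-only estimators.** The law of the rewards does not depend on the numbers of labels. We may therefore give each class a single label, which leaves $2(2K+1)\le5K$ states. Parts 1 and 2 of Lemma 4.1 are unchanged, and part 3 still bounds the distance between the laws of the rewards. Repeating Step 3 with $K=\lfloor\min\{S/5,(\log n)/100\}\rfloor$ gives the lower bound $c(\tau^2/N)\min\{S,\log(eN)\}$. ∎
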